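# Half Through the Back-door: Sharp Bounds on Probabilities of Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The back-door criterion is the most familiar way to identify a causal effect, but it is not complete. Plečko, Bradač, Bucić and Bareinboim (2025) studied how much it misses when the directed and bidirected edges of an $n$-vertex causal diagram are drawn from Erdős–Rényi models. They computed the probability of back-door identification, along with upper and lower bounds for the probability of complete identification. Their evidence that these quantities are close came from small graphs. We prove sharp comparisons that hold for every graph size and all edge densities. First, we determine the probability of complete identification up to a relative error $O(\log n/n)$, through an explicit formula for the lower bound. This error rate is attained. Second, we reduce the cost of computing the back-door probability and the lower bound from $O(n^5)$ and $O(n^4)$ operations to $O(n^2\log n)$. Third, we show that the back-door criterion always covers at least half of the identifiable cases. The constant $1/2$ is optimal, so the coverage above 70% seen in simulations does not persist for large graphs.

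## 1. Introduction

Before a causal effect can be estimated from observational data, one must decide whether the data determine it. In the graphical framework (Pearl, 2000), this can be done with the back-door criterion, the stronger criterion of Tian and Pearl (2002), or a complete algorithm (Shpitser and Pearl, 2006). How much the stronger methods add has long been debated.

Plečko et al. (2025) made the question precise by sampling the diagram, with directed edges of density $p$ and bidirected edges of density $q$. Their Thms. 2, 4 and 6 compute the back-door probability $P(\text{BD ID})$ and the outer terms of
$$P(\text{Joint ID})\le P(\text{ID})\le P(1^{st}\text{ OH ID}),$$
where $P(\text{ID})$ is the probability of complete identification. Those theorems give no general bound on the width of this interval, or on the *back-door coverage* $P(\text{BD ID})/P(\text{ID})$. In simulations with $n\le 50$, the lower bound captured over 99% of identifiable cases, and the back-door criterion over 70%.

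We work in the same model. Our contributions hold for all $n\ge2$ and all $p,q$:

(i) We give explicit formulas for $P(\text{BD ID})$ and $P(\text{Joint ID})$, computable in $O(n^2\log n)$ operations (Thm. 1, Cor. 2).

(ii) We prove that the second formula determines $P(\text{ID})$ up to an additive error $(\ln n+3)/(n-1)$ and a relative error $O(\log n/n)$ (Thm. 3). Both orders are exact (Thm. 5).

(iii) We prove that $P(\text{BD ID})\ge\frac12P(\text{ID})$ (Thm. 4), and that $\frac12$ cannot be increased (Thm. 6).

Adjustment and the do-calculus were earlier compared on random graphs, by simulation, by van der Zander et al. (2019). Our proofs borrow three tools. The law of the number of ancestors is due to Simon et al. (1993). Marking vertices at random is the ghost-field device of percolation theory (see Aizenman and Barsky, 1987). Eq. 11 is a classical identity for Reed–Frost epidemics (see Ball, 1986; Lefèvre and Picard, 1990).

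We do not obtain an exact polynomial-time formula for $P(\text{ID})$, and the guarantees in (ii) become informative only as $n$ grows.

### 1.1 Organization of the Manuscript

Sec. 2 recalls the identification strategies. Sec. 3 proves the formulas and inequalities. Sec. 4 shows that the inequalities are sharp, and Sec. 5 interprets them.

## 2. Prior Art

A causal diagram $\mathcal G$ consists of a directed acyclic graph and a graph $\mathcal B$ of bidirected edges on the same vertices. Fix a treatment $X$ and an outcome $Y$. Let $A$ be the set of ancestors of $Y$ in $\mathcal G$, and $D$ the set of ancestors of $Y$ in $\mathcal G-X$. Both sets contain $Y$.

### 2.1 Complete Identification

The effect is *identifiable* (the event ID) if $\mathcal G$ and the observational distribution determine $P(Y\mid do(X=x))$.

**Definition 1 (Hedge (Shpitser and Pearl, 2006))** *A C-forest is a subgraph, connected through its bidirected edges, in which every vertex has at most one child. Its childless vertices are its roots. A hedge is a pair of C-forests $F_0\subsetneq F_1$ with the same roots, all in $D$, such that $X\in F_1\setminus F_0$.* □

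**Proposition 1 (Identification Criterion (Shpitser and Pearl, 2006))** *The effect is identifiable if and only if there is no hedge.* □

### 2.2 Lower and Upper Bounds

**Definition 2 (Identification Strategies (Plečko et al., 2025))** *The event 0 ID is $\{X\notin A\}$, and on it every strategy succeeds. When $X\in A$:*

- *BD ID holds if the component of $X$ in $\mathcal B[A]$ contains no proper descendant of $X$;*
- *Joint ID holds if this component contains no child of $X$;*
- *$0^{th}$ OH ID holds if the component of $X$ in $\mathcal B[D\cup\{X\}]$ contains no child of $X$.* □

The first condition is equivalent to the existence of a back-door set (Plečko et al., 2025, proof of Thm. 2). The second is the Tian–Pearl criterion on $A$. The third excludes a simple kind of hedge, said to be of order zero. The strategy $1^{st}$ OH ID also excludes certain hedges through parents of $X$. We need only its position in the following chain.

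**Proposition 2 (Hierarchy (Plečko et al., 2025, Thm. 1 and Eq. 24))**
$$P(0\text{ ID})\le P(\text{BD ID})\le P(\text{Joint ID})\le P(\text{ID})\le P(1^{st}\text{ OH ID})\le P(0^{th}\text{ OH ID}).\qquad\square$$

## 3. Probabilities of Identification

The vertices are $1,\dots,n$, the outcome is $Y=n$, and $X$ is uniform on the other vertices. For $i<j$, the edges $i\to j$ and $i\leftrightarrow j$ are present with probabilities $p$ and $q$, and all choices are independent. We assume $0<p,q<1$. The inequalities of this section extend to the boundary by continuity. Put
$$\theta=1-p,\qquad y_r=\frac{\theta^r}{1-\theta^r}.$$

**The bidirected structure.** Let $\pi(m,j)$ be the probability that a given vertex of $G(m,q)$ is connected to none of $j$ other given vertices. It is non-increasing in both arguments. For $r<m$, define
$$u(m,r)=\sum_{j=0}^r\binom rjp^j\theta^{r-j}\pi(m,j),\qquad \sigma(m,r)=\frac{u(m,r)-\theta^r}{1-\theta^r}\quad(r\ge1).$$
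Since $\sigma(m,r)$ is an average of values $\pi(m,j)$ with $j\geq1$, we have $0\le\sigma(m,r)\le\pi(m,1)$. Let $\kappa(m)$ be the expected number of components of $G(m,q)$. Counting each component at its least vertex gives $\kappa(m)=\sum_{j=0}^{m-1}\pi(m,j)$.

**The directed structure.** Let $M_t$ be the number of ancestors of $Y$ among the last $t$ vertices. This is a Markov chain with $M_1=1$. It moves from $r$ to $r+1$ with probability $1-\theta^r$ and otherwise stays at $r$. Write
$$M=M_n=|A|,\qquad M'=M_{n-1},\qquad T_r=\#\{t\le n-1:M_t=r\}.$$
The *rank* of a vertex of $A$ is the number of later vertices in $A$.

**Lemma 1 (Ancestral Graph)**

*(a) Given $A$, the sets of children in $A$ are independent. For the vertex of rank $r\ge1$, this set is a $p$-random subset of the ranks $0,\dots,r-1$, conditioned to be non-empty.*

*(b) (Simon et al., 1993) $\mathbb P(M_n=m)=\theta^{n-m}\prod_{i=1}^{m-1}(1-\theta^{n-i})$. In particular,*
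$$\mathbb P(M=d+1)=(1-\theta^{n-1})\,\mathbb P(M'=d)\qquad(d\ge1).\tag{1}$$

*(c) The quantity $Z:=(n-1)P(0\text{ ID})=\mathbb E[n-M]$ satisfies $Z=\mathbb E\sum_r\theta^rT_r=\mathbb E\sum_{r=1}^{M-1}y_r$.*

*(d) $\mathbb P(T_1>k)\le\theta^k$, and $\mathbb E[T_r\mid M'=d]\le1/(1-\theta^{r-1})$ for $2\le r\le d$.* □

**Proof** (a) A vertex other than $Y$ lies in $A$ exactly when it has a child in $A$. Fixing $A$ therefore imposes separate conditions on the outgoing edges of separate vertices.

(b) The case $m=1$ is clear. For $m\ge2$, put $\Pi=\prod_{i=1}^{m-2}(1-\theta^{n-i})$. By induction on $n$,
$$\mathbb P(M_{n+1}=m)=\Pi\big[\theta^n(1-\theta^{n-m+1})+\theta^{n-m+1}(1-\theta^{m-1})\big]=\theta^{n+1-m}(1-\theta^n)\Pi .$$

(c) The number of steps without a move is $n-M$, and its mean is $\sum_r\theta^r\,\mathbb ET_r$. The expected number of moves out of $r$ is $(1-\theta^r)\mathbb ET_r=\mathbb P(M>r)$, which gives the last expression.

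(d) The first claim is immediate. A trajectory up to time $n-1$ that ends at $d$ is specified by positive integers $T_1,\dots,T_d$ with sum $n-1$. Its probability is proportional to $\prod_i\theta^{iT_i}$. On $\{T_r>k\}$, transferring $k$ units from $T_r$ to $T_1$ is injective and multiplies this probability by $\theta^{-(r-1)k}$. Hence $\mathbb P(T_r>k\mid M'=d)\le\theta^{(r-1)k}$. Sum over $k\ge0$. ■

### 3.1 Computing $P(\text{BD ID})$ and $P(\text{Joint ID})$

Let $e_j$ denote the elementary symmetric polynomial of degree $j$.

**Theorem 1 (Explicit Probabilities of Identification)** *Define $\beta_1,\beta_2,\dots$ by the triangular system $\sum_{j=1}^{k}\beta_je_j(y_1,\dots,y_k)=k$, $k\ge1$. Then*
$$(n-1)P(\text{BD ID})=Z+\mathbb E\sum_{j=1}^{M-1}\beta_j\,e_j(y_1,\dots,y_{M-1})\,\pi(M,j),\tag{2}$$
$$(n-1)P(\text{Joint ID})=Z+\mathbb E\sum_{r=1}^{M-1}\sigma(M,r),\tag{3}$$
$$(n-1)P(0^{th}\text{ OH ID})=\mathbb E\sum_{t=1}^{n-1}u(M'+1,M_t).\tag{4}$$
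□

**Proof** We sum the success probability over the $n-1$ choices of $X$. The choices outside $A$ contribute $Z$. Since $\mathcal B[A]$ is distributed as $G(M,q)$ given the directed edges, Lem. 1(a) yields Eq. 3.

Let $J_r\le r$ be the number of proper descendants in $A$ of the vertex of rank $r$. The same reasoning gives
$$(n-1)P(\text{BD ID})=Z+\mathbb E\sum_{r=1}^{M-1}\pi(M,J_r).\tag{5}$$
Condition on $M=m$, and fix a set of ranks $S=\{0=r_0<\dots<r_j\}$. It consists of $r_j$ and its descendants in $A$ exactly when two conditions hold. No directed edge goes from $S$ to $A\setminus S$, and every vertex of $S$ lies on a directed path from $r_j$ to $0$ within $S$. The unconditioned probability $b_j$ of the second event depends only on $j$ and $p$. By Lem. 1(a), the conditional probability of both is
$$b_j\prod_{i=1}^j\frac{\theta^{r_i-i}}{1-\theta^{r_i}}=b_j\theta^{-j(j+1)/2}\prod_{i=1}^jy_{r_i}.$$
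Thus the expected number of ranks with $J_r=j$ is $b_j\theta^{-j(j+1)/2}e_j(y_1,\dots,y_{m-1})$. These numbers sum to $m-1$ for every $m$, so $b_j\theta^{-j(j+1)/2}=\beta_j$. This proves Eq. 2.

For Eq. 4, take $X=n-t$. The diagram $\mathcal G-X$ follows the same model on $n-1$ vertices. So $|D|$ and the number of vertices of $D$ after $X$ are jointly distributed as $(M',M_t)$. Each of the latter vertices is independently a child of $X$ with probability $p$. The success probability is therefore $\mathbb Eu(M'+1,M_t)$, where the case of no children accounts for $X\notin A$. ■

**Corollary 2 (Efficient Computation)** *$P(\text{BD ID})$ and $P(\text{Joint ID})$ can be computed in $O(n^2\log n)$ arithmetic operations.* □

**Proof** Let $c_k(q)$ be the probability that $G(k,q)$ is connected. Summing over the component of the given vertex,
$$\pi(m,j)=\sum_{k=1}^{m-j}\binom{m-1-j}{k-1}c_k(q)(1-q)^{k(m-k)}.$$
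The equations $\pi(m,0)=1$ determine all $c_k(q)$ in $O(n^2)$ operations (Gilbert, 1959). For fixed $m$, the sequence $\pi(m,m-1-l)/l!$ is the convolution of $1/i!$ with $c_{i+1}(q)(1-q)^{(i+1)(m-i-1)}/i!$. The fast Fourier transform computes it in $O(n\log n)$ operations.

The law of $M$, the values $e_j(y_1,\dots,y_k)$ and the $\beta_j$ take $O(n^2)$ operations in total. So do the coefficients of $\pi(m,j)$ in $\sum_r\sigma(m,r)$, which are partial sums over $r$. ■

### 3.2 Determining $P(\text{ID})$

**Theorem 3 (Probability of Complete Identification)** *The gap $\Delta=P(0^{th}\text{ OH ID})-P(\text{Joint ID})$ satisfies*
$$\Delta\le\frac{\ln n+3}{n-1}\qquad\text{and}\qquad\Delta\le\frac{36\ln n+56}{n-1}\,P(\text{Joint ID}).$$
*Both $P(\text{ID})$ and $P(1^{st}\text{ OH ID})$ lie between $P(\text{Joint ID})$ and $P(\text{Joint ID})+\Delta$.* □

**Proof** The last sentence is Prop. 2. Put $\Gamma=\mathbb E\sum_{r=1}^{M'}\sigma(M'+1,r)$. Eqs. 1 and 3 give
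$$(n-1)P(\text{Joint ID})=Z+(1-\theta^{n-1})\Gamma.$$
Eq. 4 and Lem. 1(c) give
$$(n-1)P(0^{th}\text{ OH ID})=Z+\mathbb E\sum_{r=1}^{M'}T_r(1-\theta^r)\sigma(M'+1,r).$$
For $2\le r\le M'$, Lem. 1(d) shows that
$$(1-\theta^r)\,\mathbb E[T_r\mid M']\le\frac{1-\theta^r}{1-\theta^{r-1}}\le1+\frac1{r-1}.$$
Subtract, and use $0\le\sigma(m,r)\le\pi(m,1)$ together with $\sum_{r=2}^{M'}\frac1{r-1}\le1+\ln n$:
$$(n-1)\Delta\le\theta^{n-1}\Gamma+\mathbb E\big[(pT_1+1+\ln n)\,\pi(M'+1,1)\big].\tag{6}$$

We first bound $\theta^{n-1}\Gamma$. By Eq. 1, $(n-1)\mathbb P(X\in A)=(1-\theta^{n-1})\mathbb EM'$. Hence $\Gamma/\mathbb EM'=\mathbb P(\text{Joint ID}\mid X\in A)$. This is at most $P(\text{Joint ID})$, because the strategy always succeeds when $X\notin A$. Also $\mathbb EM'\le(1+p)^{n-2}\le\theta^{-(n-1)}$, since $1-\theta^r\le pr$. Therefore
$$\theta^{n-1}\Gamma\le P(\text{Joint ID}).$$
As $p\,\mathbb ET_1\le1$, Eq. 6 now gives the additive bound.

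For the relative bound, let $k=1+\lceil(\ln n)/p\rceil$. Then $pk\le\ln n+2$, and
$$p\,\mathbb E(T_1-k)_+\le\theta^k\le\theta/n\le P(0\text{ ID}).$$
The last inequality follows by considering $X=n-1$. Thus Eq. 6 gives
$$(n-1)\Delta\le2P(\text{Joint ID})+(2\ln n+3)\,\mathbb E\pi(M'+1,1).$$
Joint ID holds if $X\notin A$ or if $X$ is isolated in $\mathcal B[A]$. So $P(\text{Joint ID})\ge\mathbb E(1-q)^{M-1}\ge\mathbb E(1-q)^{M'}$. By Lem. 2 below, $\mathbb E\pi(M'+1,1)\le18\,P(\text{Joint ID})$, which finishes the proof. ■

**Lemma 2 (Separation and Isolation)** *For $m\ge2$, $\pi(m,1)\le18(1-q)^{m-1}$.* □

**Proof** The case $m=2$ is trivial. For $m\ge3$ we have $(1-2/m)^{m-1}\ge1/9$, since the left side increases with $m$. This settles $q\le2/m$.

Let $C$ be the component of a given vertex. Of two distinct components, one has size at most $m/2$, so $\pi(m,1)\le2\,\mathbb P(|C|\le m/2)$. Moreover,
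$$\frac{\mathbb P(|C|\le m/2)}{(1-q)^{m-1}}=\sum_{k\le m/2}\binom{m-1}{k-1}\frac{c_k(q)}{q^{k-1}}\big[q(1-q)^{m-k-1}\big]^{k-1}.$$
The bracket decreases for $q\ge2/m$. The ratio $c_k(q)/q^{k-1}$ is non-increasing, because keeping each edge with probability $\lambda$ preserves a chosen spanning tree with probability $\lambda^{k-1}$. So for $q\ge2/m$ the sum is at most its value at $2/m$, which is at most 9. ■

### 3.3 Bounding the Back-door Coverage

**Theorem 4 (Back-door Coverage)** *For all $n\ge2$ and all $p,q$,*
$$P(\text{ID})\le(2-p)\,P(\text{BD ID})+p\,P(0\text{ ID})\le2\,P(\text{BD ID}).\qquad\square$$

**Proof** Since $J_r\le r$, Eq. 5 gives
$$(n-1)P(\text{BD ID})\ge Z+\mathbb E[\kappa(M)-1].\tag{7}$$
In Eq. 4, bound each of the $n-M$ terms with $M_{t+1}=M_t$ by 1. In the other terms, $M_t$ takes each value $1,\dots,M-1$ once. As $M\le M'+1$, we obtain
$$(n-1)P(\text{ID})\le Z+\mathbb E\sum_{r=1}^{M-1}u(M,r).\tag{8}$$

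Mark each vertex of $G(m,q)$ independently with probability $p$. Let $f_m$ be the expected number of components containing a mark. Counting each such component at its least marked vertex gives $f_m=p\sum_{r=0}^{m-1}u(m,r)$. We claim that
$$\sum_{r=1}^{m-1}u(m,r)=\frac{f_m}p-1\le(1+\theta)(\kappa(m)-1)+\sum_{r=1}^{m-1}y_r.\tag{9}$$

If $m\le4$, every component except a largest one has at most two vertices. Hence $f_m\le(1-\theta^2)(\kappa(m)-1)+1-\theta^m$, and Eq. 9 follows from $\theta^r\le y_r$.

If $m\ge5$, Lem. 3 below gives $f_m/p-1\le(1+\theta)(\kappa(m)-1)+\theta+2\theta^2/p$. Now $y_1=\theta+\theta^2/p$, and
$$\frac p{\theta^2}(y_2+y_3+y_4)=1-\frac{\theta^3}{(1+\theta)(1+\theta+\theta^2)}+\frac{\theta^2}{(1+\theta)(1+\theta^2)}\ge1.$$
This proves Eq. 9.

Eqs. 8 and 9 and Lem. 1(c) yield $(n-1)P(\text{ID})\le2Z+(2-p)\,\mathbb E[\kappa(M)-1]$. Substituting Eq. 7 gives the first inequality, and Prop. 2 gives the second. ■

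It remains to bound $f_m$. Put $m_0=\lfloor1/q\rfloor+1\ge2$, the largest order for which $G(m,q)$ has mean degree at most one.

**Lemma 3 (Marked Components)** *For all $m$, $f_m\le(1-\theta^2)\kappa(m)+2\theta^2$.* □

**Proof** Mark the vertices at independent rate-one exponential times, and regard $f_m$ as a function of $t$, where $\theta=e^{-t}$. The first mark arrives at rate $m$, at a uniform vertex. Given its component $C$, the rest of the graph is $G(m-|C|,q)$. With $f_0=\kappa(0)=0$, we get
$$f_m'=m\big(1+\mathbb Ef_{m-|C|}-f_m\big),\qquad\kappa(m)=1+\mathbb E\kappa(m-|C|).$$
Write $f_m=(1-e^{-2t})\kappa(m)+e^{-2t}g_m$. Then $g_0=0$, $g_m(0)=0$, and
$$g_m'+(m-2)g_m=m-2\kappa(m)+m\,\mathbb Eg_{m-|C|}.\tag{10}$$
We show by induction that $g_m\le0$ for $m\le m_0$, and that $g_m\le2$ for all $m$.

For $m\le m_0$, we have $\kappa(m)\ge m-q\binom m2\ge m/2$. The right side of Eq. 10 is then non-positive, so $g_m\le0$.

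For $m=m_0+s$ with $s\ge1$, the right side is at most $m-2\kappa(m)+2m\,\mathbb P(|C|<s)$. If $s=1$, this is at most $m-2$. If $s\ge2$, it is at most
$$m+2\,\mathbb E\sum_{C':\,|C'|<s}(|C'|-1),$$
where the sum runs over components. By Lem. 4 below, this is at most $2(m-2)$. In both cases $(g_m-2)'\le-(m-2)(g_m-2)$, so $g_m\le2$. ■

**Lemma 4 (Small Components)** *If $m=m_0+s$ with $s\ge2$, then the components of $G(m,q)$ satisfy*
$$\mathbb E\sum_{C:\,|C|<s}(|C|-1)\le\frac m2-2.\qquad\square$$

**Proof** *Step 1: $s\le4$.* For $s=2$, the sum is zero and $m\ge4$. Let $s\in\{3,4\}$ and $v=m_0>1/q$. Components of size $k<s$ contribute at most
$$(k-1)\binom mkk^{k-2}q^{k-1}(1-q)^{k(m-k)}.$$
As $m-k>v$, this is non-increasing for $q\ge1/v$, so we may evaluate it at $q=1/v$. For $i\ge0$, use
$$(v+i)/v\le e^{i/v},\qquad(1-1/v)^{v+i}\le e^{-1-(i+1/2)/v}.$$
The contribution of $k=2$ is then at most $me^{-2}/2$. That of $k=3$, which occurs only for $s=4$, is at most $me^{-3+1/(2v)}$. Each is below $0.07m$. This suffices, since $m/2-2\ge m/10$ for $m\ge5$ and $m/2-2\ge m/6$ for $m\ge6$.

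*Step 2: reduction for $s\ge5$.* Put $N=m-2\ge5$ and $z=qN$, so that $z>1+3q$ and $z\ge5q$. Let $K$ be the size of the union of the components of vertices 1 and 2, and let $\rho=\mathbb P(K<s)$. The variable $K$ does not depend on whether the edge $12$ is present. So the expected number of edges in components of size below $s$ is $\binom m2q\rho$. A component $C$ has at least $|C|-1$ edges, so it suffices to prove
$$\rho\cdot\frac{q(N+1)(N+2)}{N-2}\le1.$$
By convexity in $1/N$, we have $\ln\frac{N+2}{N-2}\le\frac5N\ln\frac73$. Also $\ln\frac{N+1}N\le\frac1N$ and $1+5\ln\frac73<\frac{21}4$. It is therefore enough to show
$$-\ln\rho\ge\ln z+\frac{21q}{4z}.$$

*Step 3: a bound on $\rho$.* Count the $j$-sets that avoid vertices 1 and 2 and have no edge to their complement. Computing the mean directly, and again given the union of the two components, gives
$$\binom Nj(1-q)^{j(m-j)}=\mathbb E\left[\binom{m-K}j(1-q)^{j(m-K-j)}\right].$$
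Multiply by $\mu^j(1-q)^{2j-j(m-j)}$ and sum over $j$. With $R=m-K$, we obtain
$$\mathbb E\big(1+\mu(1-q)^{R-N}\big)^R=\big(1+\mu(1-q)^2\big)^N.\tag{11}$$
Choose $\mu=\min\{1-1/z,\,1/2\}+2q$. We claim that
$$\big(1+\mu(1-q)^{r-N}\big)^r\ge(1+\mu)^N\qquad\text{for }1+1/q\le r\le N.\tag{12}$$

Put $\tau=-\ln(1-q)$ and $b=N/r-1$. Eq. 12 says that $\ell(b)\le\tau rb$, where
$$\ell(b)=\ln\frac{(1+\mu)^{1+b}-1}\mu .$$
This function is concave, and $\ell(0)=0$. For $b\le1$, Jensen's inequality gives
$$e^{\ell(b)}=(1+b)\int_0^1(1+\mu\xi)^b\,d\xi\le(1+b)(1+\mu/2)^b.$$
The trapezoid bound $\ln(1+b)\le\frac b2(1+\frac1{1+b})$ then yields $\ell(b)\le\frac b2(1+\mu+r/N)$. For $b\ge1$, concavity yields $\ell(b)\le b\,\ell(1)\le\frac b2(1+\mu+\frac12)$. So we need
$$2\tau r\ge1+\mu+\max\{r/N,\,1/2\}.$$
Since $\tau\ge q+q^2/2$, we have $2\tau r\ge2+3q\ge1+\mu+\frac12$. Further, $2\tau r-r/N$ increases with $r$. At $r=1+1/q$ it is at least $2+3q-(1+q)/z\ge1+\mu$. This proves Eq. 12.

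On $\{K<s\}$ we have $1+1/q<R\le N$. Eqs. 11 and 12 and Markov's inequality give
$$\rho\le\left(1-\frac{\mu q(2-q)}{1+\mu}\right)^N\le\exp\left(-\frac{(2-q)z\mu}{1+\mu}\right).$$

*Step 4: the remaining inequality.* We must show that
$$F(z,q):=\frac{(2-q)z\mu}{1+\mu}-\ln z-\frac{21q}{4z}\ge0.$$
For fixed $z$, the ratio $\mu/(1+\mu)$ is increasing and concave in $q$. Hence its product with $2-q$ is concave in $q$, and so is $F$.

Suppose $1<z\le2$. It is enough to check $q=0$ and $q=(z-1)/3$. At the first endpoint, $F=\frac{2z(z-1)}{2z-1}-\ln z\ge0$. At the second, the trapezoid bound gives
$$\frac F{z-1}\ge\frac{z(7-z)(2z+3)}{3(2z^2+4z-3)}-\frac{2z+9}{4z}=\frac{8z^3(4-z)+6z^2-90z+81}{12z(2z^2+4z-3)}.$$
As $z(4-z)\ge3$, the numerator is at least $30z^2-90z+81>0$.

Suppose $z\ge2$. Then $F=a(q)z-\ln z-\frac{21q}{4z}$, where $a(q)=\frac{(2-q)(1+4q)}{3+4q}$. This function is concave, with $a(0)=\frac23$, $a(\frac13)=\frac{35}{39}$ and $a(1)=\frac57$. Thus $a\ge\frac23$, and $F$ increases with $z$. For $q\le\frac13$ we get $F(z,q)\ge F(2,q)\ge0$. For $q\ge\frac13$, use $\ln z\le z/e$ and $z\ge\max\{1+3q,5q\}$ to get
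$$F\ge\big(a(q)-1/e\big)(1+3q)-1.05.$$
The product is log-concave. It exceeds $1.059$ at $q=\frac13$ and $1.38$ at $q=1$, so $F>0$ on this whole interval. ■

## 4. Extremal Models

We now choose densities for which the bounds of Sec. 3 are attained. The first construction counts configurations resembling the napkin graph (Plečko et al., 2025, Fig. 4b).

**Theorem 5 (Worst-case Gap)** *As $n\to\infty$, the suprema over $p,q$ of*
$$P(\text{ID})-P(\text{Joint ID})\qquad\text{and}\qquad1-\frac{P(\text{Joint ID})}{P(\text{ID})}$$
*are both $\Theta(\log n/n)$.* □

**Proof** By Thm. 3, it suffices to bound the first quantity from below. Put $L=n^{1/3}$, and choose $\theta^n=1/L$ and $q=2/L$. All estimates below are uniform over $m\in[L,2L]$. By Lem. 1(b), $\mathbb P(M=m)\ge L^{-1}(1-2/L)^{2L}$ for large $n$. So $M\in[L,2L]$ with probability $\Omega(1)$.

Given $M=m$, every vertex of $A\setminus\{Y\}$ has exactly one child in $A$ with probability
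$$\prod_{r=1}^{m-1}\frac{rp\theta^{r-1}}{1-\theta^r}\ge\theta^{m^2/2}=1-o(1).$$
Condition on this event. The children are then independent and uniform among lower ranks. By induction, the expected distance from rank $r$ to $Y$ is $\sum_{i\le r}1/i$. Consider the pairs $(w,v)$ in which $v\ne Y$ lies on the path from $w$ to $Y$, at distance at least two from $w$. Their expected number is $\Omega(m\log m)$.

For such a pair, let $w'$ and $v'$ be the children of $w$ and $v$ in $A$. Let $E(w,v)$ be the event that, in $\mathcal B[A]$:

- $w'$ is isolated;
- $w$ is the only neighbor of $v$;
- $w$ is connected to $v'$.

Its probability is $q(1-q)^{2m-4}(1-\pi(m-2,1))$. Since $(m-2)q\ge2-o(1)$, the graph $G(m-2,q)$ has a component of linear size with high probability (Erdős and Rényi, 1960). So the probability of $E(w,v)$ is $\Omega(1/L)$.

Suppose $E(w,v)$ holds and $X=v$. Then Joint ID fails, because $X$ is connected to its child $v'$. However, there is no hedge. The forest $F_1$ of a hedge lies in $A$ and contains $v$, so it must contain $w$. Since $w\notin D$, it is not a root, and $F_1$ also contains $w'$. This is impossible, as $w'$ is isolated. By Prop. 1, the effect is identifiable.

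For fixed $v$, the events $E(w,v)$ are disjoint. Summing over the pairs and dividing by $n-1$ gives a gap of $\Omega(\log n/n)$. ■

**Theorem 6 (Worst-case Coverage)**
$$\frac12\le\inf_{p,q}\frac{P(\text{BD ID})}{P(\text{ID})}\le\frac12+O\left(\Big(\frac{\log n}n\Big)^{1/3}\right).\qquad\square$$

**Proof** The lower bound is Thm. 4. Put $\varepsilon=(\ln n/n)^{1/3}$, $p=\varepsilon^2$ and $q=(1-\varepsilon)/n$. By counting paths, the component of $X$ in $\mathcal B$ has mean size at most $\sum_{k\ge0}(nq)^k=1/\varepsilon$. Each of its vertices is a child of $X$ with probability at most $p$. Hence $P(\text{ID})\ge P(\text{Joint ID})\ge1-\varepsilon$.

Let $L=\lceil3(\ln n)/p\rceil=O(\varepsilon n)$. By Lem. 1(b), $\mathbb P(t-M_t\ge L)\le n\theta^L\le n^{-2}$ for $t\le n$. Reversing the vertex order shows that the number of descendants of vertex $i$, including itself, is distributed as $M_{n-i+1}$. So with probability at least $1-1/n$, we have $M>n-L$ and every vertex has fewer than $L$ later non-descendants. On this event $J_r\ge r-L$ for all $r$, and
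$$\sum_{r=1}^{M-1}\pi(M,J_r)\le L+\kappa(M).$$

The number of components of a graph is at most the number of vertices, minus the number of edges, plus the number of cycles. Here the expected number of cycles is at most $1/\varepsilon$. For $n-L<m\le n$, this gives
$$\kappa(m)\le m-q\binom m2+\frac1\varepsilon=\frac n2+O(\varepsilon n).$$
Finally, $Z\le L+1$, so Eq. 5 yields $P(\text{BD ID})\le\frac12+O(\varepsilon)$. ■

## 5. Discussion & Conclusion

**On the Gap Between Joint and Complete Identification.** Plečko et al. (2025) suggested, from their simulations, that the Tian–Pearl criterion is nearly complete. Thms. 3 and 5 prove this for the Erdős–Rényi model and give the exact worst-case order of the error. The relative bound applies even when identifiable cases are rare. The additive bound used only the symmetry of $\mathcal B$. It therefore holds for every bidirected graph whose law is invariant under vertex permutations and which is independent of $X$ and the directed edges.

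**On the Back-door Coverage.** Complete identification can at most double the probability of success of the back-door criterion. It asymptotically does so just below the threshold $q=1/n$. In the model of Thm. 6 we have $P(0\text{ ID})\to0$, so the coverage still tends to $1/2$ when cases without a causal path are discarded. We have not proved that this zero-adjusted coverage is always at least $1/2$. That question remains open, as does the exact computation of $P(\text{ID})$ in polynomial time.

## References

M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108, 1987.

F. Ball. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. *Advances in Applied Probability*, 18(2), 1986.

P. Erdős and A. Rényi. On the evolution of random graphs. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5, 1960.

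E. N. Gilbert. Random graphs. *The Annals of Mathematical Statistics*, 30(4), 1959.

C. Lefèvre and P. Picard. A non-standard family of polynomials and the final size distribution of Reed–Frost epidemic processes. *Advances in Applied Probability*, 22(1), 1990.

J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

D. Plečko, D. Bradač, M. Bucić, and E. Bareinboim. Beyond the back-door: Probabilities of identification. Technical Report R-125, May 2025.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 2006.

K. Simon, D. Crippa, and F. Collenberg. On the distribution of the transitive closure in a random acyclic digraph. In *Proceedings of ESA*, 1993.

J. Tian and J. Pearl. A general identification condition for causal effects. In *Proceedings of AAAI*, 2002.

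B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270, 2019.
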